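\documentclass[12pt]{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LV}{\mathcal{L}_V}

\title{Sharp Efficiency Limits for Adjusted Sums of Discrete $p$-Values from Log-Concave Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contador and Wu combine independent discrete $p$-values by applying a quantile function, making a minimum Wasserstein distance adjustment, and adding the results. We study how much power such unweighted sums can guarantee when the null distributions differ. We consider one-sided tests for log-concave counts with a common shift in the natural parameter. The criterion is Pitman efficiency relative to the uniformly most powerful (UMP) test, as the number of tests grows. When the null variances are at most $V$, we find the worst-case efficiency of Edgington's statistic in closed form; it is asymptotic to $2/\sqrt V$. For Fisher's, Pearson's, Stouffer's and George's statistics it is zero. If $V\ge4.61$, no quantile function has a better worst case than Edgington's, even when it is chosen after the null distributions are known. For smaller $V$, the possible gain is at most a factor $9/8$. Exact optimality also holds on every class of log-concave nulls that contains all Bernoulli laws and one law of variance at least $10$. The proofs rest on a sharp inequality, which implies that a log-concave count of variance $\sigma^2$ has squared correlation at least $(1+3\sigma^2)/(1+4\sigma^2)$ with its mid-$p$-value.
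\end{abstract}

\textbf{Keywords}: Meta-Analysis, Mid-$p$-Value, Maximin Efficiency, Discrete Log-Concavity, Least Favourable Design.

\section{Introduction}

A combination test turns the $p$-values $P_1,\dots,P_n$ of independent studies into one test of the hypothesis that all $n$ nulls are true. Most methods in use reject when
\begin{equation}\label{eq:sum}
T=\sum_{j=1}^n g(P_j)
\end{equation}
is small, for an increasing score $g$. Table~\ref{tab:scores} lists five classical scores. None is most powerful against every alternative \cite{birnbaum}. A natural way to compare them is therefore by the power they guarantee over a class of problems.

\begin{table}[h]
\centering
\caption{Classical scores, up to positive multiples, and their worst-case efficiency over log-concave nulls with variances at most $V$ (Theorems~\ref{thm:edg} and~\ref{thm:zero}).}
\label{tab:scores}
\begin{tabular}{lcc}
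\toprule
Method & Score $g(u)$ & Worst-case efficiency\\
\midrule
Fisher & $\log u$ & $0$\\
Pearson & $-\log(1-u)$ & $0$\\
George & $\log\{u/(1-u)\}$ & $0$\\
Stouffer & $\Phi^{-1}(u)$ & $0$\\
Edgington & $2u$ & $\mathcal E(V)$ in \eqref{eq:EV}\\
\bottomrule
\end{tabular}
\end{table}

For count data, the $P_j$ are not uniform under the null. Lancaster \cite{lancaster} replaced each term of Fisher's statistic by its average over the corresponding jump of the null distribution function. Contador and Wu \cite{cw} derive this adjustment for general scores by minimising a Wasserstein distance, and calibrate the sum by matching moments. They allow the nulls to differ, and propose a variance ratio for selecting a score with accurate Type I error. In their geometric and binomial simulations, suitable adjusted sums come close to the UMP test. This raises two questions. How much efficiency can be lost in general, and how much of the loss could a better score recover?

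Earlier comparisons address other aspects of the problem. Heard and Rubin-Delanchy \cite{hrd} identify alternatives for which each classical statistic is a likelihood ratio test. Littell and Folks \cite{lf} prove Bahadur optimality of Fisher's method for a fixed number of growing studies. Barnard \cite{barnard} proposed sums of standardised mid-$p$-values, and Rubin-Delanchy, Heard and Lawson \cite{rhl} bound their null tails. We use the maximin efficiency criterion of Gastwirth \cite{gastwirth}, for one-sided tests of log-concave counts with a common effect on the natural parameter. The paper has three contributions.

First, we compute the guarantee of the adjusted Edgington statistic \cite{edgington}, which is the sum of the mid-$p$-values. The closest earlier result we know is that the standard deviation of a log-concave \emph{density} is at most its Gini mean difference; see Mohammed \cite{mohammed}. That inequality amounts to an efficiency of at least $3/4$ for identically distributed continuous data. It fails for every geometric law. We prove a lattice inequality that accounts for ties and is an equality for every geometric law. It gives the exact worst case for both identical and differing nulls.

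Second, we show that the other four classical statistics have no positive guarantee, even for Bernoulli data. The same is true of the statistic selected from the five by the variance ratio.

Third, we show that Edgington's guarantee cannot be improved by changing the score, provided that the class of nulls contains all Bernoulli laws and a sufficiently dispersed law. Given a null law, we construct a collection of binary studies whose addition makes Edgington's score the most efficient of all scores, up to an arbitrarily small error. This gives a bound for every score simultaneously, and the bound matches the guarantee.

Section~\ref{sec:setup} defines the procedures and their efficiency. Section~\ref{sec:classical} treats the classical statistics, and Section~\ref{sec:limit} gives the limit for arbitrary scores. Section~\ref{sec:example} contains a binomial example, and Section~\ref{sec:disc} discusses the scope of the results. Proofs are in the Appendix.

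\section{Testing Procedure and Efficiency}\label{sec:setup}

\subsection{Adjusted Statistics}

An integer-valued $X$ with masses $p_k=\P(X=k)$ is \emph{log-concave} if its support is an interval of integers and $p_k^2\ge p_{k-1}p_{k+1}$ for all $k$. Point masses are excluded throughout. Examples are the binomial, Poisson, geometric, hypergeometric and Fisher noncentral hypergeometric laws, and the negative binomial laws of size at least one. We call any law on two consecutive integers Bernoulli.

Write $F_k=\P(X\le k)$. We use the left-sided $p$-value $F_X$; right-sided tests are covered by replacing $X$ with $-X$. A \emph{score} is a nondecreasing, nonconstant, square-integrable function $g$ on $(0,1)$. The adjusted statistic of \cite[Theorem 1]{cw} is
\begin{equation}\label{eq:Z}
Z_g=\frac1{p_k}\int_{F_{k-1}}^{F_k}g(u)\,du\qquad\text{when }X=k .
\end{equation}
The choices $g(u)=G^{-1}(u)$ and $g(u)=-G^{-1}(1-u)$ cover, up to sign, all statistics in that paper. For Edgington's score $g_E(u)=2u$ we write $Z_E=F_{X-1}+F_X$, which is twice the mid-$p$-value. Summing \eqref{eq:Z} over the atoms above $k$ gives
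\begin{equation}\label{eq:W}
\Cov(Z_g,\mathbf 1\{X>k\})=W_g(F_k),\qquad W_g(u)=\int_u^1g-(1-u)\int_0^1g .
\end{equation}

\subsection{Non-Identically Distributed Counts}

A \emph{design} $\D$ is a finite list of log-concave null laws $p^{(l)}$ with positive weights $a_l$. We observe $n$ independent counts, and the proportion of type $l$ tends to $a_l/\sum_m a_m$. A count of type $l$ has masses proportional to $p^{(l)}_ke^{-\theta k}$, and we test $\theta=0$ against $\theta>0$. This is the model of a common odds ratio for binomial or hypergeometric data, and of a common rate ratio for Poisson data. The UMP test rejects when $\sum_jX_j$ is small. The combination test rejects when $S=\sum_jZ_{g,j}$ is small. With all moments computed under the null, put
\begin{equation}\label{eq:eff}
e(g,\D)=\frac{\big\{\sum_l a_l\Cov_l(Z_g,X)\big\}^2}{\sum_l a_l\Var_l(Z_g)\;\sum_l a_l\Var_l(X)} .
\end{equation}
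The following standard calculation identifies this as the Pitman efficiency.

\begin{lemma}\label{lem:pitman}
Let $\sum_la_l=1$ and $\bar\sigma^2=\sum_la_l\Var_l(X)$. Suppose that the critical value of $S$, standardised by the null mean and variance, tends to $\Phi^{-1}(\alpha)$. At $\theta=h/\sqrt n$, the power of $S$ tends to $\Phi\{\Phi^{-1}(\alpha)+h\bar\sigma\sqrt{e(g,\D)}\}$, and that of the UMP test tends to $\Phi\{\Phi^{-1}(\alpha)+h\bar\sigma\}$.
\end{lemma}

The condition holds for exact critical values, and for the gamma and normal surrogates of \cite{cw}. For a class $\K$ of log-concave laws, the \emph{guarantee} of $g$ is
\[
e_*(g,\K)=\inf_{\D}e(g,\D),
\]
where $\D$ ranges over designs whose laws lie in $\K$. We write $\LV$ for the class of all log-concave laws with variance at most $V$.

\section{Guarantees for the Classical Statistics}\label{sec:classical}

\subsection{Edgington's Statistic: I.I.D. Data}

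Let $X'$ be an independent copy of $X$, and put $D=X-X'$. Since $Z_E-1=\E(\operatorname{sign}D\mid X)$, the three moments in \eqref{eq:eff} are
\begin{equation}\label{eq:moments}
\begin{gathered}
\sigma^2=\Var(X)=\E (D_+)^2,\qquad
\gamma=\Cov(Z_E,X)=\E D_+=\sum_kF_k(1-F_k),\\
\nu=\Var(Z_E)=\frac13\Big(1-\sum_kp_k^3\Big).
\end{gathered}
\end{equation}
The last is the usual correction for ties \cite{barnard}. The first two are moments of $D$, and the main step is to bound the third in terms of $D$ as well.

\begin{lemma}\label{lem:ties}
If $X$ is log-concave, then $\nu\,\{1+\P(D\ge2)\}\le\P(D\ge1)$.
\end{lemma}

We represent each law by the point $(x,y)=(\gamma/\sigma^2,\nu/\sigma^2)$. For a Bernoulli law, $Z_E-X$ is constant, so $(x,y)=(1,1)$. For the geometric law $p_k=(1-q)q^k$, $k\ge0$,
\begin{equation}\label{eq:geom}
\sigma^2=\frac q{(1-q)^2},\qquad \gamma=\frac q{1-q^2},\qquad \nu=\frac q{1+q+q^2}.
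\end{equation}

\begin{theorem}\label{thm:ineq}
Every log-concave $X$ satisfies $x\le1$ and
\begin{equation}\label{eq:region}
x\ge\frac1{\sqrt{1+4\sigma^2}},\qquad y\le\frac{4x^2}{3+x^2},\qquad
\operatorname{Corr}^2(Z_E,X)\ge\frac{1+3\sigma^2}{1+4\sigma^2}.
\end{equation}
Every geometric law gives equality in all three parts of \eqref{eq:region}.
\end{theorem}

For identical log-concave nulls, the sum of mid-$p$-values therefore has efficiency above $3/4$, however coarse the data are.

\subsection{Edgington's Statistic: Non-I.I.D. Data}

The efficiency $e(g_E,\D)$ equals $\bar x^2/\bar y$, where $(\bar x,\bar y)$ is the average of the points of the laws in $\D$ with weights $a_l\Var_l(X)$. The worst case is thus determined by a convex hull, whose upper boundary follows from Theorem~\ref{thm:ineq}.

\begin{theorem}\label{thm:edg}
Let $V>0$, and define $q\in(0,1)$ by $V=q/(1-q)^2$. Then $e_*(g_E,\LV)=\mathcal E(V)$, where
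\begin{equation}\label{eq:EV}
\mathcal E(V)=
\begin{cases}
\dfrac{1+q+q^2}{(1+q)^2}, & q\le1/4,\\[3mm]
\dfrac{8(1+2q)(1-q^3)}{9(1+q)^2}, & q\ge1/4.
\end{cases}
\end{equation}
The infimum is attained by the geometric law of variance $V$, accompanied by one Bernoulli law when $q>1/4$. As $V\to\infty$, $\mathcal E(V)\sim2/\sqrt V$.
\end{theorem}

\subsection{The Other Four Statistics}

For differing nulls, the criterion of \cite{cw} selects the score with the largest average variance ratio. This is proportional to $\sum_la_l\Var_l(Z_g)/\Var\{g(U)\}$, where $U$ is uniform on $(0,1)$.

\begin{theorem}\label{thm:zero}
Let $V>0$.
\begin{enumerate}
\item[(a)] If $g$ is unbounded, then $e_*(g,\LV)=0$. Designs with two Bernoulli laws suffice.
\item[(b)] There are such designs in $\LV$ on which the variance ratio selects Fisher's score from Table~\ref{tab:scores}, and its efficiency is arbitrarily small.
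\item[(c)] For Fisher's and Pearson's scores, the infimum is zero even over designs consisting of a single three-point law in $\LV$.
\end{enumerate}
\end{theorem}

On the designs in (a) and (b), Edgington's statistic has efficiency one.

\section{A Limit for Every Combination Statistic}\label{sec:limit}

\subsection{Least Favourable Designs}

For a log-concave $X$ with at least three atoms we have $x<1$, and we define
\[
w(X)=\frac{x-y}{1-x},\qquad \Lambda(X)=\max_k\,(p_k+p_{k+1}).
\]
The points of $X$ and of all Bernoulli laws lie on the line $y=(1+w)x-w$ with $w=w(X)$. We show in the Appendix that $0<w(X)<1$.

Fix $\lambda\in[\Lambda(X),1)$. Let $\D_N(X,\lambda)$ consist of the law of $X$, with weight one, and the laws of the indicators $\mathbf 1\{X>k\}$, with weights
\begin{equation}\label{eq:ck}
c_k=\frac{\lambda-p_k-p_{k+1}}{1-\lambda},\qquad |k|\le N,\quad 0<F_k<1 .
\end{equation}
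Laws of weight zero are omitted. The binary studies are independent of the others; only their null probabilities are taken from $X$. By \eqref{eq:W}, the covariance of $Z_g$ with $\mathbf 1\{X>k\}$ is the same whether the adjustment uses the law of $X$ or that of the indicator. The weights \eqref{eq:ck} use this identity to make a gain on one type of study cancel against a loss on the others.

\begin{lemma}\label{lem:design}
With $w=w(X)$ and $\D_N=\D_N(X,\lambda)$,
\[
\lim_{N\to\infty}\sup_g e(g,\D_N)=\lim_{N\to\infty}e(g_E,\D_N)=\frac{w}{\lambda(1+w-\lambda)} .
\]
If $X$ has finite support, both sequences equal their limit for all large $N$.
\end{lemma}

The limit is smallest at $\lambda=(1+w)/2$, where it equals $4w/(1+w)^2$. This expression is familiar from the Kantorovich inequality and from Tukey's bound for incorrectly weighted means \cite{tukey}. The next lemma gives a condition under which this value of $\lambda$ is allowed.

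\begin{lemma}\label{lem:slope}
If $X$ is log-concave with at least three atoms and $w(X)\le7/38$, then $\Lambda(X)\le\{1+w(X)\}/2$.
\end{lemma}

\subsection{Maximin Optimality}

Let $V_0=4^{-1/3}/(1-4^{-1/3})^2=4.600\ldots$

\begin{theorem}\label{thm:main}
Let $\K$ be a class of log-concave laws. Suppose that either
\begin{enumerate}
\item[(i)] $\K=\LV$ with $V\ge V_0$, or
\item[(ii)] $\K$ contains Bernoulli laws with every success probability, and a law of variance at least $10$.
\end{enumerate}
Then, with $\D$ ranging over designs in $\K$ and $g$ over all scores,
\begin{equation}\label{eq:saddle}
\inf_{\D}\sup_g e(g,\D)=\sup_g\inf_{\D}e(g,\D)=e_*(g_E,\K).
\end{equation}
For $\K=\LV$ with $V<V_0$, the left side is at most $\frac98\mathcal E(V)$. Finally, a score with $e_*(g,\LV)=\mathcal E(V)$ for all $V\ge V_0$ is affine, and so gives Edgington's test.
\end{theorem}

The left side of \eqref{eq:saddle} lets the score depend on the design. It therefore bounds every rule that selects a score from the null distributions, including the variance ratio and Wasserstein criteria of \cite{cw}. Condition (ii) covers, for example, the binomial laws with at most $m$ trials, for each $m\ge40$. Table~\ref{tab:values} gives numerical values for $\LV$.

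\begin{table}[h]
\centering
\caption{Worst-case efficiencies on $\LV$. The last column is the upper bound on $\inf_\D\sup_ge(g,\D)$ from the proof of Theorem~\ref{thm:main}.}
\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$q$ & $V$ & Edgington, identical nulls & Edgington, any design & Bound for all scores\\
\midrule
$1/5$ & $5/16$ & 0.861 & 0.861 & 0.957\\
$1/2$ & $2$ & 0.778 & 0.691 & 0.711\\
$2/3$ & $6$ & 0.760 & 0.525 & 0.525\\
$4/5$ & $20$ & 0.753 & 0.348 & 0.348\\
$9/10$ & $90$ & 0.751 & 0.187 & 0.187\\
\bottomrule
\end{tabular}
\end{table}

\section{Example: Binomial and Binary Studies}\label{sec:example}

Take $X\sim\text{Binomial}(5,1/2)$, one of the nulls simulated in \cite{cw}, and $\lambda=3/4$. For every eight binomial studies, \eqref{eq:ck} prescribes $18$, $9$, $4$, $9$ and $18$ binary studies whose null probabilities of a zero are $1/32$, $6/32$, $16/32$, $26/32$ and $31/32$, respectively.

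Table~\ref{tab:example} evaluates \eqref{eq:eff} for this design. By Lemma~\ref{lem:design}, no score has a higher efficiency than Edgington's. The variance ratio, which was proposed as a guide to Type I error, ranks Edgington's score last. Its agreement with power in the i.i.d.\ binomial simulations of \cite{cw} thus does not extend to differing nulls.

\begin{table}[h]
\centering
\caption{Efficiency and average variance ratio for the design of Section~\ref{sec:example}.}
\label{tab:example}
\begin{tabular}{lccccc}
\toprule
 & Fisher & Pearson & George & Stouffer & Edgington\\
\midrule
Efficiency & 0.712 & 0.712 & 0.835 & 0.854 & 0.877\\
Variance ratio & 0.366 & 0.366 & 0.380 & 0.370 & 0.333\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

On the classes in Theorem~\ref{thm:main}, a new score cannot improve on the worst case of the sum of mid-$p$-values. An improvement requires leaving the family of unweighted adjusted sums, and weights suffice. If the $j$th term of Edgington's statistic is multiplied by $\sigma_j/\sqrt{\nu_j}$, its correlation with $\sum_jX_j$ becomes an average of the individual correlations. Theorem~\ref{thm:ineq} then gives efficiency above $3/4$ on every design.

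The results concern one-sided tests and local alternatives with a common effect. They do not cover sparse signals, two-sided $p$-values or dependence. The maximin property uses the presence of binary studies, and we do not claim it for identical nulls. In Theorem~\ref{thm:zero}, the efficiencies of the classical scores decay only as a power of the logarithm of the smallest null probability, so moderate designs show moderate losses. We have not determined the exact maximin value on $\LV$ for $V<V_0$; it lies between $\mathcal E(V)$ and $\frac98\mathcal E(V)$.

\begin{appendices}
\section{Proofs of Mathematical Results}

We use two standard facts. First, the convolution of two log-concave laws on the integers is log-concave \cite{kg}. Second, if $(t_k)$ is a summable log-concave sequence with tail sums $T_k=\sum_{j\ge k}t_j$, then
\begin{equation}\label{eq:tail}
T_{k+1}/T_k\le t_{k+1}/t_k\qquad\text{whenever }t_k>0 .
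\end{equation}
This follows by summing $t_{j+1}\le t_jt_{k+1}/t_k$ over $j\ge k$. Hence the hazard $t_k/T_k$ is nondecreasing on the support, and $(T_k)$ is log-concave. We write $S_k=\P(X\ge k)$.

\subsection*{Proof of Lemma~\ref{lem:pitman}}
\begin{proof}
Log-concave laws have finite moment generating functions near zero. The log-likelihood ratio at $\theta=h/\sqrt n$ is therefore
\[
-hn^{-1/2}\sum_j(X_j-\E X_j)-h^2\bar\sigma^2/2+o(1).
\]
Under the null, the standardised versions of $S$ and $\sum_jX_j$ are asymptotically bivariate normal with correlation $\sqrt{e(g,\D)}$. By Le Cam's third lemma \cite[Example 6.7]{vdv}, under the alternative they are asymptotically normal with unit variances and means $-h\bar\sigma\sqrt{e(g,\D)}$ and $-h\bar\sigma$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:ties}}
\begin{proof}
For any nonnegative summable sequence $p$, define
\[
s=\sum_ip_i^3,\qquad \Delta=\sum_ip_i(p_i-p_{i+1}),\qquad r=\sum_{i<k}p_ip_k,\qquad \nu=\frac{(\sum_ip_i)^3-s}{3}.
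\]
For a probability law, $s=1-3\nu$, $r=\P(D\ge1)$ and $\Delta=\P(D=0)-\P(D=1)=1-3r+\P(D\ge2)$. The lemma is therefore equivalent to
\begin{equation}\label{eq:homog}
sr\ge\Delta\nu .
\end{equation}
This inequality is homogeneous in $p$, and invariant under shifts and reflection.

\medskip\noindent\emph{Step 1: monotone laws.}
Let $p$ be a nonincreasing log-concave law on $\{0,1,\dots\}$, and put $M=p_0<1$. Define $h_i=p_i-MS_i$. Then $h_0=0$ and $h_i\to0$, and $h_i\ge0$ because the hazard is nondecreasing.

Since $S_i^3-S_{i+1}^3=p_i^3+3p_iS_iS_{i+1}$, we have $\nu=\sum_ip_iS_iS_{i+1}\le\sum_ip_iS_{i+1}=r$. Also $h_i(p_i+MS_{i+1})=(1-M)p_i^2-M^2S_iS_{i+1}$, so
\[
A:=(1-M)s-M^2\nu=\sum_{i\ge0}p_ih_i(p_i+MS_{i+1})\ge\sum_{i\ge1}h_ip_i^2 .
\]
Next, $h_i-h_{i-1}=p_i-(1-M)p_{i-1}$. Expanding the square and using $\sum_ip_i^2=1-2r$ gives
\[
B:=(1-M)\Delta-M^2r=\frac12\sum_{i\ge1}(h_i-h_{i-1})^2=\sum_{i\ge1}h_i(h_i-h_{i-1}).
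\]

We claim that $h_i-h_{i-1}\le p_i^2$. This is clear if $p_{i-1}=0$. Otherwise let $\psi=1-p_i/p_{i-1}\in[0,1]$. Log-concavity gives $p_j-p_{j+1}\le\psi p_j$ for $0\le j<i-1$. Summing these inequalities gives $M-p_{i-1}\le\psi(1-S_{i-1})$. Thus
\[
M-\psi\le p_{i-1}-\psi(p_{i-1}+p_i)=(1-\psi)p_i ,
\]
and $h_i-h_{i-1}=p_{i-1}(M-\psi)\le p_i^2$, as claimed. It follows that $A\ge B\ge0$. Hence $(1-M)(sr-\Delta\nu)=Ar-B\nu\ge0$.

\medskip\noindent\emph{Step 2: joining two halves.}
Place a mode at zero, and put $M=p_0$, $L=\P(X<0)$ and $R=\P(X>0)$. By Step 1 we may assume $L,R>0$. Let the subscripts $+$ and $-$ refer to the sequences $(p_0,p_1,\dots)$ and $(p_0,p_{-1},\dots)$. Then $0\le\Delta_\pm\le M^2$, and
\begin{align*}
s&=s_++s_--M^3, & \Delta&=\Delta_++\Delta_--M^2,\\
r&=r_++r_-+LR, & \nu&=\nu_++\nu_-+LR(1+M).
\end{align*}
Define $b_+$, $b_-$ and $z$ by $\nu_+/r_+=M+b_+R$, $\nu_-/r_-=M+b_-L$ and $\nu/r=M+z$. The identities above give
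\begin{equation}\label{eq:z}
zr=b_+Rr_++b_-Lr_-+LR .
\end{equation}
Applying Step 1 to each half,
\[
s-(M+z)\Delta\ge zM^2-(z-b_+R)\Delta_+-(z-b_-L)\Delta_- .
\]
The right side is affine in $(\Delta_+,\Delta_-)$. Its values at the corners of $[0,M^2]^2$ are $M^2$ times $z$, $b_+R$, $b_-L$ and $b_+R+b_-L-z$. It suffices to show that these four numbers are nonnegative.

Put $m_+=R^{-1}\sum_{i\ge1}p_i^2\le R$, so that $r_+=R(2M+R-m_+)/2$. For $i\ge1$, monotonicity of the hazard gives $p_i\ge(S_i+S_{i+1})M/(M+2R)$. Multiplying by $p_i=S_i-S_{i+1}$ and summing yields $m_+(M+2R)\ge MR$. Moreover, $\sum_{i\ge1}p_i^3\le MRm_+$, so
\[
\nu_+-Mr_+=\frac{MR(R+m_+)}2+\frac{R^3-\sum_{i\ge1}p_i^3}3\ge\frac R6\,(3MR+Mm_++2R^2).
\]
Dividing by $Rr_+$, we obtain
\[
b_+-\frac23\ge\frac{Mm_++R(2m_+-M)}{3R(2M+R-m_+)}\ge0 .
\]
Since $2M+R-m_+\le2(M+R)$, this also gives $(b_+-\frac23)(M+R)\ge(2m_+-M)/6$, that is,
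\begin{equation}\label{eq:half}
b_+(M+R)+\frac{R-m_+}3\ge R+\frac M2 .
\end{equation}
The same bounds hold on the left, with $m_-=L^{-1}\sum_{i\le-1}p_i^2$. In particular $b_\pm\ge2/3$, and $z>0$ by \eqref{eq:z}. Finally, \eqref{eq:z} gives
\[
\frac{r\,(b_+R+b_-L-z)}{LR}=b_+\Big(M+R+\frac{L-m_-}2\Big)+b_-\Big(M+L+\frac{R-m_+}2\Big)-1 .
\]
By $b_\pm\ge2/3$ and \eqref{eq:half}, this is at least $(R+M/2)+(L+M/2)-1=0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ineq}}
\begin{proof}
The law of $D$ is symmetric and log-concave. For $k\ge0$, form the successive tail sums
\[
r_k=\P(D\ge k),\qquad J_k=\sum_{j\ge k}r_j,\qquad H_k=\sum_{j\ge k}J_j .
\]
All three sequences are log-concave. We have $r_0=1-r_1$, $J_1=\gamma$, $J_2=\gamma-r_1$, $H_1=(\sigma^2+\gamma)/2$ and $H_2=(\sigma^2-\gamma)/2$. Thus $x\le1$, with equality only for Bernoulli laws. Put $\tau=(1-x)/(1+x)\in[0,1)$. By \eqref{eq:tail} and the log-concavity of $(r_k)$,
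\[
\tau=\frac{H_2}{H_1}\le\frac{J_2}{J_1}\le\frac{r_2}{r_1}\le\frac{r_1}{r_0}.
\]
Hence $r_1\le\gamma(1-\tau)$, $r_1\ge\tau/(1+\tau)$ and $r_2\ge\tau^2/(1+\tau)$. The first two inequalities give
\begin{equation}\label{eq:gammatau}
\gamma\ge\frac{\tau}{1-\tau^2}.
\end{equation}
Therefore $\sigma^2=\gamma/x\ge\tau/(1-\tau)^2$, which is equivalent to $1+4\sigma^2\ge x^{-2}$. By Lemma~\ref{lem:ties},
\[
y\le\frac{r_1}{\sigma^2(1+r_2)}\le x\,\frac{1-\tau^2}{1+\tau+\tau^2}=\frac{4x^2}{3+x^2}.
\]
Consequently the squared correlation is $x^2/y\ge(3+x^2)/4\ge(1+3\sigma^2)/(1+4\sigma^2)$. The equalities for geometric laws follow from \eqref{eq:geom}, which gives $\tau=q$.
\end{proof}

We record a consequence. The value of $w$ for the geometric law with parameter $q$ is
\begin{equation}\label{eq:wq}
w_q=\frac{(1-q)(1+2q)}{2(1+q+q^2)}=\frac{3(1+q)}{2(1+q+q^2)}-1,
\end{equation}
which is strictly decreasing in $q$. The bounds $x^2\le y\le4x^2/(3+x^2)$ and $\nu\le1/3$ show that every log-concave $X$ with at least three atoms satisfies
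\begin{equation}\label{eq:wbounds}
0<w_\tau\le w(X)\le x<1,\qquad x\le(3\sigma^2)^{-1/2}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:edg}}
\begin{proof}
Put $x_q=(1-q)/(1+q)=(1+4V)^{-1/2}$. The function $4x^2/(3+x^2)$ has second derivative $72(1-x^2)/(3+x^2)^3$, so it is convex on $[0,1]$. Its chord over $[x_q,1]$ is the line $(1+w_q)x-w_q$. By Theorem~\ref{thm:ineq}, every design in $\LV$ therefore satisfies
\[
x_q\le\bar x\le1,\qquad \bar y\le(1+w_q)\bar x-w_q .
\]
Mixing the geometric law with a Bernoulli law of variance at most $V$ produces every point of the chord. Hence
\[
e_*(g_E,\LV)=\min_{x_q\le x\le1}\frac{x^2}{(1+w_q)x-w_q}.
\]
Where its denominator is positive, this function decreases up to
\[
x=\frac{2w_q}{1+w_q}=\frac{2(1+2q)}3\,x_q<1,
\]
and increases afterwards. If $q\le1/4$, the minimum is at $x_q$. Otherwise it equals $4w_q/(1+w_q)^2$. Substituting \eqref{eq:wq} gives \eqref{eq:EV}. The asymptotic form follows from $1-q\sim V^{-1/2}$.
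\end{proof}

\subsection*{Proof of Theorem~\ref{thm:zero}}
\begin{proof}
For a law on $\{0,1\}$ with $F_0=u$, the statistic $Z_g$ is affine in $X$, with slope
\[
\kappa_g(u)=\frac1{1-u}\int_u^1g-\frac1u\int_0^ug=\frac{W_g(u)}{u(1-u)}>0 .
\]
Take two such laws, with slopes $\kappa_l=\kappa_g(u_l)$ and weights $a_l=1/\{\kappa_lu_l(1-u_l)\}$. The efficiency is $4\kappa_1\kappa_2/(\kappa_1+\kappa_2)^2$. If $g$ is unbounded, $\kappa_g$ tends to infinity at an endpoint of $(0,1)$. Fixing $u_1$ with $u_1(1-u_1)\le V$ and sending $u_2$ to that endpoint proves (a).

As $u\to0$, the quantity $\kappa_g(u)^2/\Var\{g(U)\}$ is asymptotic to $\log^2u$ for Fisher's score, to $3\pi^{-2}\log^2u$ for George's, and to $2\log(1/u)$ for Stouffer's. It is bounded for the other two. Fisher's score thus has the largest average variance ratio whenever $u_1$ and $u_2$ are both small enough. This proves (b).

For (c), let $\ell=\log(1/\varepsilon)$, and put masses $\varepsilon$, $1-\varepsilon-\varepsilon\ell$ and $\varepsilon\ell$ on $-1$, $0$ and $1$. For small $\varepsilon$ this law lies in $\LV$, and $\sigma^2\sim\varepsilon\ell$. Fisher's score has $W_g(u)=-u\log u$, so
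\[
\Cov(Z_g,X)=W_g(\varepsilon)+W_g(1-\varepsilon\ell)\le2\varepsilon\ell .
\]
At $X=-1$ we have $Z_g-\E Z_g=-\ell$, so $\Var(Z_g)\ge\varepsilon\ell^2$. The efficiency is at most $\{4+o(1)\}/\ell$. Reflection gives the result for Pearson's score.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:design}}
\begin{proof}
Let $\mathbf X$ and $\mathbf Z_g$ denote the lists of counts and adjusted statistics, with one entry for each law in $\D_N$. Let $\langle\cdot,\cdot\rangle$ be the weighted sum of the covariances of corresponding entries. Then
\[
\sqrt{e(g,\D_N)}=\frac{\langle\mathbf Z_g,\mathbf X\rangle}{\|\mathbf Z_g\|\,\|\mathbf X\|},\qquad \|\mathbf X\|\ge\sigma .
\]
In each Bernoulli entry, $Z_E$ differs from the count by a constant. Applying \eqref{eq:W} to the Bernoulli laws and then to $X$ gives
\[
\langle\mathbf Z_g,\lambda\mathbf X-\mathbf Z_E\rangle=\Cov(Z_g,\lambda X-Z_E)-(1-\lambda)\sum_kc_kW_g(F_k)=\Cov(Z_g,Y_N),
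\]
where $Y_N=\lambda X-Z_E-(1-\lambda)\sum_kc_k\mathbf 1\{X>k\}$, and $k$ ranges over the indices in \eqref{eq:ck}.

The increment of $\lambda X-Z_E$ from $k$ to $k+1$ is $\lambda-p_k-p_{k+1}\in[0,1]$. On the support of $X$, the variable $Y_N$ is thus a $1$-Lipschitz function of $X$ that is constant on $[-N,N]$. Hence $\varepsilon_N^2:=\Var(Y_N)\le\E(|X|-N)_+^2\to0$. By the Cauchy--Schwarz inequality, every score satisfies
\begin{equation}\label{eq:orth}
\big|\lambda\langle\mathbf Z_g,\mathbf X\rangle-\langle\mathbf Z_g,\mathbf Z_E\rangle\big|\le\varepsilon_N\|\mathbf Z_g\| .
\end{equation}
Let $\rho_N\in[0,1]$ be the cosine of the angle between $\mathbf Z_g$ and $\mathbf Z_E$. Applying \eqref{eq:orth} to $g$ and then to $g_E$, we get
\begin{equation}\label{eq:cos}
\sqrt{e(g,\D_N)}\le\frac{\rho_N\|\mathbf Z_E\|+\varepsilon_N}{\lambda\|\mathbf X\|}\le\rho_N\sqrt{e(g_E,\D_N)}+\frac{2\varepsilon_N}{\lambda\sigma}.
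\end{equation}
The error term does not depend on $g$.

It remains to evaluate $e(g_E,\D_N)$. All points of the design lie on one line, so $\bar y=(1+w)\bar x-w\le1$. Inequality \eqref{eq:orth} with $g=g_E$ gives $|\lambda\bar x-\bar y|\le\varepsilon_N/\sigma$. Thus $\bar x\to w/(1+w-\lambda)>0$ and $\bar y/\bar x\to\lambda$, which gives the stated limit of $\bar x^2/\bar y$. If the support is finite, then $\varepsilon_N=0$ for large $N$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:slope}}
\begin{proof}
Suppose that $\Lambda=\Lambda(X)>\{1+w(X)\}/2$. We show that $w(X)>7/38$. Shift $X$ so that $\Lambda=p_0+p_1$. Put $L=\P(X<0)$, $R=\P(X>1)$ and $\eta=L+R=1-\Lambda<1/2$.

Log-concavity of $(S_i)$ gives $S_{2+j}\le R\{R/(\Lambda+R)\}^{j/2}$ for $j\ge0$. Since $u(1-u)$ increases on $[0,1/2]$, summing two geometric series yields
\[
\sum_{i\ge2}S_i(1-S_i)\le\frac R\Lambda\Big\{(\Lambda+R)(1-R)+\sqrt{R(\Lambda+R)}\Big\}\le\frac R\Lambda(\Lambda+\sqrt\eta).
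\]
For the last step, the expression in braces has derivative at least $2-\Lambda-2R>0$ for $0<R\le\eta$. The terms with $i\le0$ obey the same bound with $L$ in place of $R$, and $S_1(1-S_1)\le1/4$. By \eqref{eq:gammatau},
\[
\frac\tau{1-\tau^2}\le\gamma\le\frac14+\eta+\frac{\eta^{3/2}}{1-\eta}.
\]
As $\eta<1/2$, the right side is less than $1.46<12/7$, so $\tau<3/4$. Then \eqref{eq:wbounds} gives $w(X)>w_{3/4}=5/37$, and our assumption gives $\eta<16/37$. The right side is now less than $1.19<6/5$, so $\tau<2/3$. Hence $w(X)>w_{2/3}=7/38$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The three terms in \eqref{eq:saddle} are always in nonincreasing order. It suffices to bound the first by the last.

\medskip\noindent\emph{The class $\LV$.}
Let $X$ be geometric with variance $V$. The indicators $\mathbf 1\{X>k\}$, $k\ge0$, are positively correlated and sum to $X$. Each therefore has variance at most $V$, and $\D_N(X,\lambda)$ is a design in $\LV$. Here $\Lambda(X)=1-q^2$. By \eqref{eq:wq}, the condition $\Lambda(X)\le(1+w_q)/2$ is equivalent to $q^3\ge1/4$, that is, to $V\ge V_0$. In this case, Lemma~\ref{lem:design} with $\lambda=(1+w_q)/2$ gives
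\[
\inf_\D\sup_ge(g,\D)\le\frac{4w_q}{(1+w_q)^2}=\mathcal E(V).
\]
With Theorem~\ref{thm:edg}, this proves \eqref{eq:saddle} under (i).

If $V<V_0$, take $\lambda=1-q^2$. The resulting upper bound is
\[
\frac{w_q}{(1-q^2)(w_q+q^2)}=\frac{1+2q}{(1+q)^2(1+2q^3)} .
\]
For $1/4\le q<4^{-1/3}$, its ratio to $\mathcal E(V)$ is $9/\{8(1-q^3)(1+2q^3)\}\le9/8$. For $q\le1/4$, the ratio is $(1+2q)/\{(1+q+q^2)(1+2q^3)\}$. This is also at most $9/8$, because the tangent bound $q^3\ge(6q-1)/32$ gives
\[
9(1+q+q^2)(1+2q^3)-8(1+2q)\ge1-7q+9q^2+18q^3\ge\tfrac7{16}-\tfrac{29}8q+9q^2>0 .
\]

\medskip\noindent\emph{General classes.}
Under (ii), let $w_*$ be the infimum of $w(X)$ over the members of $\K$ with at least three atoms. Every member satisfies $y\le x-w_*(1-x)$, and so does the average point of every design. The inequality $\{(1+w_*)\bar x-2w_*\}^2\ge0$ now gives
\[
e_*(g_E,\K)\ge\frac{4w_*}{(1+w_*)^2}.
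\]
By \eqref{eq:wbounds}, $w_*\le1/\sqrt{30}<7/38$. Choose $X_m\in\K$ with $w(X_m)\le7/38$ and $w(X_m)\to w_*$. Lemma~\ref{lem:slope} allows the choice $\lambda=\{1+w(X_m)\}/2$, and the corresponding designs lie in $\K$. By Lemma~\ref{lem:design},
\[
\inf_\D\sup_ge(g,\D)\le\frac{4w(X_m)}{\{1+w(X_m)\}^2}.
\]
Letting $m\to\infty$ proves \eqref{eq:saddle} under (ii).

\medskip\noindent\emph{Uniqueness.}
Suppose that $e_*(g,\LV)=\mathcal E(V)$ for some $V\ge V_0$, and use the geometric designs above. Then \eqref{eq:cos} forces $\rho_N\to1$. Since $\|\mathbf Z_E\|^2\le\nu+\gamma/(1-\lambda)$ for all $N$, it follows that $\min_c\|\mathbf Z_E-c\mathbf Z_g\|\to0$. The geometric entry has weight one, so $Z_E$ is an affine function of $Z_g$ under the geometric law. By \eqref{eq:W}, $\kappa_g$ is constant on $\{1-q^k:k\ge1\}$.

If this holds for all $V\ge V_0$, take $q=e^{-1/m}$ for integers $m\ge3$. Then $\kappa_g(1-e^{-t})=\kappa_g(1-e^{-1})$ for every rational $t>0$. By continuity, $W_g(u)$ is a constant multiple of $u(1-u)$. Differentiating shows that $g$ is affine almost everywhere, and hence everywhere by monotonicity.
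\end{proof}
\end{appendices}

\end{document}
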